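# Near-Optimal Parallel Coordinate Methods for Nesterov Separable Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel coordinate methods for minimizing $\max_{z\in Q}\{\langle Ax,z\rangle-g(z)\}+\Psi(x)$. Here $\Psi$ is separable over $n$ blocks, each row of $A$ meets at most $\omega$ blocks, and $Q$ lies in an $\ell_p$ ball, $1\le p\le 2$. Let $K$ be the product of the primal and dual radii divided by the accuracy. With $\tau$ processors, the method of Fercoq and Richtárik needs $\tilde O(n\beta K^2/\tau)$ iterations, where $\beta\ge1$, and acceleration reduces this to $\tilde O(n\sqrt\beta K/\tau)$. We show that
$$\tilde O\Big(\frac n\tau+\frac n\tau\Big(\frac\omega n\Big)^{1/p-1/2}K+\sqrt\omega\,K\Big)$$
rounds suffice. For every $p<2$, the gain in the leading term is polynomial in $n/\omega$. For every $p>1$ we prove a lower bound for all randomized methods that matches up to logarithms, for all $n$, $\omega$ and $\tau$. For $p=1$ and $\Psi\equiv0$, a second method, with more computation between rounds, needs only $\tilde O(n/\tau+(n\sqrt\omega K/\tau)^{2/3})$ rounds.

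## 1 Introduction

When a data matrix is very large, one wants to touch only a few of its columns at a time and to share them among processors. Two questions then arise: how many column operations are needed, and how many of them can run simultaneously? We study both for nonsmooth problems with sparse rows.

### 1.1 Parallel coordinate descent for nonsmooth functions

Fercoq and Richtárik [8] combined Nesterov's smoothing [14] with the parallel coordinate descent method of [16]. Their main complexity bound [8, Theorem 17] is $\tilde O(n\beta K^2/\tau)$ iterations. The parameter $\beta$ comes from an expected separable overapproximation (ESO). It equals $1+(\omega-1)(\tau-1)/(n-1)$ for $p=2$, and their values for $p<2$ are no smaller. Using the same ESO in the accelerated method APPROX [9] gives the leading term $n\sqrt\beta K/\tau$.

### 1.2 Why a better $\beta$ is not enough

An ESO holds at all points at once, so it must allow every block its worst curvature. For $p<2$, however, the blocks cannot all attain that curvature at the same point. Consider the softmax smoothing, with parameter $\mu$, of a matrix whose entries are bounded by $1$. The curvature along a coordinate is at most $1/\mu$ times the dual mass on the rows that this coordinate meets. These masses add up to at most $\omega$, so their average is at most $\omega/n$.

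This suggests sampling blocks according to the dual mass on their rows. The difficulty in parallel is that many sampled blocks may meet the same rows. Their combined noise can then be large on rows that have almost no mass yet. We use preliminary samples to find these rows and raise their weights.

### 1.3 Brief literature review

**Serial methods.** Sampling by local curvature is due to Sidford and Tian [17], who treat box-constrained $\ell_\infty$ regression and leave parallelization open. Carmon, Jin, Sidford and Tian [3, 4] combine local norms with variance reduction. On ball–simplex games their row-and-column method can be tuned to use about $n+\sqrt{n\omega}K$ samples. We therefore claim no novelty for that count when $p=\tau=1$. These papers are the closest to our first method. They do not treat $1<p<2$.

**Parallel methods.** Accelerated coordinate methods are developed in [9, 10] and, for nonsmooth problems, in [1]. Mini-batch Katyusha [2], applied to the dual problem, already gives our upper bound for $p=2$. Our outer loop is a form of its loopless version [12, 15]. The new ingredient is the estimator, whose reweighting is inspired by the Lewis weight iteration [6].

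**Matrix-vector complexity.** Karmarkar, O'Carroll and Sidford [11] solve ball–simplex games with $\tilde O(\epsilon^{-2/3})$ full matrix-vector products. Our lower bound uses the idea of reducing adaptive methods to block Krylov methods [5]; see also [7].

### 1.4 Contents

Section 2 states the problem, the method and the contributions. Section 3 bounds the cost of noise in a local norm, and Section 4 analyzes the estimator. The main theorem is proved in Section 5 and the lower bound in Section 6. Section 7 gives the second method for $p=1$.

## 2 Adaptively Sampled Parallel Coordinate Method

### 2.1 Nonsmooth and regularized composite problems

As in [8], the problem is
$$\min_x\ F(x)=f(x)+\Psi(x),\qquad f(x)=\max_{z\in Q}\{\langle Ax,z\rangle-g(z)\}.\tag{1}$$
The set $Q\subset\mathbb R^m$ is nonempty, compact and convex, and $g:\mathbb R^m\to\mathbb R$ is convex. A minimizer $x^*$ exists, with value $F^*$. The setup is as follows.

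1. **(Blocks)** $A=[A_1,\dots,A_n]$ with all $A_i\ne0$, and $\Psi(x)=\sum_i\Psi_i(x^{(i)})$ with proper closed convex $\Psi_i$.

2. **(Sparsity)** Let $J_i$ be the set of nonzero rows of $A_i$. Each row belongs to at most $\omega\le n$ of these sets. This is *Nesterov separability* of degree $\omega$.

3. **(Norms)** Let $\|z\|_v=(\sum_jv_j^p|z_j|^p)^{1/p}$, where $v>0$, $1\le p\le2$ and $1/p+1/q=1$. For positive definite $B_i$, put
$$w_i^*=\max_{\|t\|=1}\big(\|A_iB_i^{-1/2}t\|_v^*\big)^2,\qquad \|x\|_{w^*}^2=\sum_iw_i^*\langle B_ix^{(i)},x^{(i)}\rangle .$$
Unmarked norms are Euclidean.

4. **(Radii)** We are given $x_0,z_0,R,r$ such that $\|x_0-x^*\|_{w^*}\le R$ and $\|z-z_0\|_v\le r$ on $Q$. For a target accuracy $\epsilon$, put
$$K=rR/\epsilon .$$
With the prox function of [8], of range $D$ and convexity parameter $\sigma$, one may take $r=\sqrt{2D/\sigma}$.

5. **(Rounds)** In one *round*, each of $\tau\le n$ processors picks a block $i$ and computes one product with $A_i$ or $A_i^T$. All other data, including $J_i$ and $w^*$, are known. An iteration of [8] takes two rounds.

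We write $\theta=\tau/n$ and $\alpha=\omega/n$. The notation $\tilde O$ hides factors polylogarithmic in $m,n,K$ and $1/\rho$, where $\rho$ is the failure probability.

**Normalization.** Substitute $z=z_0+r\operatorname{diag}(v)^{-1}z'$ and $x^{(i)}=(r^2w_i^*B_i)^{-1/2}x'^{(i)}$. Move the term $\langle Ax,z_0\rangle$ into $\Psi$, at a cost of $\lceil n/\tau\rceil$ rounds. We may then assume that
$$\|z\|_p\le1\ \text{ on }Q,\qquad \|A_it\|_q\le\|t\|,\qquad \|x_0-x^*\|\le R=K\epsilon.\tag{2}$$

Let $\bar q=\min\{q,\max\{2,\ln m\}\}$. If $q>\bar q$, we replace $q$ by $\bar q$ and $p$ by its conjugate exponent. The set $Q$ stays in the unit ball. Since $m^{1/\bar q}\le e$, rescaling $x$ by $e$ restores (2). Since $1/\alpha\le m$, the quantity $\alpha^{1/p-1/2}=\alpha^{1/2-1/q}$ grows by a factor of at most $e$. In the analysis of the first method we may therefore assume $2\le q=\bar q<\infty$.

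**Regularization.** Put $d(z)=\|z\|_p^p/p$. We solve (1) through problems of the form
$$\min_x\ \mathcal F(x)=\varphi(Ax)+\psi(x),\qquad \varphi(u)=\max_{z\in Q}\{\langle u,z\rangle-G(z)\}.\tag{3}$$
Here $G$ is continuous and $G-\mu d$ is convex on $Q$. The function $\psi$ is separable, proper, closed and $\lambda$-strongly convex, and $\lambda,\mu>0$. Let $z(u)$ be the maximizer in (3), and put
$$x(z)=\arg\min_x\{\langle Ax,z\rangle+\psi(x)\}.$$
One block of $x(z)$ costs one product with $A_i^T$ and one proximal step.

**The method.** For row weights $\pi\in\mathbb R^m_+$, define
$$\pi(J_i)=\sum_{j\in J_i}\pi_j,\qquad \nu_i(\pi)=\theta\,\big(1+\pi(J_i)/\alpha\big).$$
Sparsity gives $\sum_i\nu_i(\pi)\le\tau(1+\|\pi\|_1)$. Algorithm 1 estimates $\sum_ib_i$, where $b_i\in\mathbb R^m$ is supported on $J_i$. It evaluates $b_i$ only when block $i$ is drawn.

> **Algorithm 1: Estimate$(b,\pi^0)$**, where $\|\pi^0\|_1\le2$.
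>
> Let $\ell=\lceil2(q-2)\ln(n/\omega)\rceil$. For $t=0,\dots,\ell$:
>
> **Step 1.** Put $M=(t+3)\tau$ and $\nu=\nu(\pi^t)$. Draw independent vectors $Y_1,\dots,Y_M$. Each equals $b_i/\nu_i$ with probability $\nu_i/M$, and $0$ with the remaining probability.
>
> **Step 2.** If $t=\ell$, return $\sum_lY_l$.
>
> **Step 3.** Put $\hat V_j=\sum_lY_{lj}^2$ and $\pi_j^{t+1}=\pi_j^t+\hat V_j^{q/2}/\sum_{j'}\hat V_{j'}^{q/2}$. If $\hat V=0$, put $\pi^{t+1}=\pi^t$.

Step 1 is well defined because $\|\pi^t\|_1\le t+2$. It can be carried out without computing all the $\nu_i$. With probability $1/(t+3)$, choose a uniform block. With probability $\pi_j^t/(t+3)$, choose row $j$, and then choose each block meeting that row with probability $1/\omega$. In all remaining cases return $0$.

The stepsize of the outer loop is
$$a=\min\Big\{\frac\theta2,\ \frac{\theta\sqrt{\lambda\mu}}{25q^{5/2}\alpha^{1/p-1/2}},\ \sqrt{\frac{\lambda\mu}{2q\omega}}\Big\}.\tag{4}$$

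> **Algorithm 2: Adaptively sampled parallel coordinate method.**
>
> Put $u=Ax(0)$ and $y=s=z(u)$. Compute $x(s)$ and $Ax(s)$. Repeat:
>
> **Step 1.** Put $z=z(u)$ and $\zeta=(1-\theta)y+(\theta-a)s+az$.
>
> **Step 2.** With $\pi_j^0=|z_j|^p+\big|\tfrac{\theta}{2a}(\zeta_j-s_j)\big|^p$ and $b_i=A_i\big(x^{(i)}(\zeta)-x^{(i)}(s)\big)$, put $\hat u=Ax(s)+\mathrm{Estimate}(b,\pi^0)$.
>
> **Step 3.** Replace $u$ by $u^+=(u+a\hat u)/(1+a)$, and $y$ by $y^+=\zeta+a(z(u^+)-z)$.
>
> **Step 4.** With probability $\theta$, replace $s$ by $y^+$ and recompute $x(s)$ and $Ax(s)$.
>
> The output after $k$ iterations is $x_k=x(s)$.

The points $y,s,\zeta$ stay in $Q$. Both $\zeta-s$ and $y^+-s$ have the form $(1-\theta)(y-s)+a(z'-s)$ with $z'\in Q$. By induction, their $\ell_p$ norms are at most $2a/\theta$. Hence $\|\pi^0\|_1\le2$.

### 2.2 Smoothing and duality

Let $D_\phi(z',z)=\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle$. Define
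$$h(z)=\max_x\{-\langle Ax,z\rangle-\psi(x)\},\qquad \Gamma(u,z)=\varphi(u)+G(z)-\langle u,z\rangle .$$
Then $\nabla h(z)=-Ax(z)$, and the dual of (3) is to minimize $P=h+G$ over $Q$. We collect some standard facts.

**Lemma 1.**

(i) $\|Ax\|_q^2\le\omega\|x\|^2$ and $\|A^Tz\|^2\le\omega\|z\|_p^2$.

(ii) $D_d(z',z)\ge\|z'-z\|_p^2/(2q)$ on the unit $\ell_p$ ball.

(iii) $\Gamma(u,z')\ge\mu D_d(z',z(u))$ for $z'\in Q$, and $D_\varphi(u',u)\le\frac q{2\mu}\|u'-u\|_q^2$.

(iv) $\|x^{(i)}(z')-x^{(i)}(z)\|\le\|A_i^T(z'-z)\|/\lambda$, and
$$\tfrac\lambda2\|x(z')-x(z)\|^2\le D_h(z',z)\le\tfrac\omega{2\lambda}\|z'-z\|_p^2 .$$

*Proof.* (i) This is [8, Lemma 7]. By Cauchy–Schwarz, $(Ax)_j^2\le\omega\sum_i(A_ix^{(i)})_j^2$. Apply the triangle inequality in $\ell_{q/2}$. The second claim follows by duality.

(ii) By Hölder's inequality, the second derivative of $d$ in direction $t$ satisfies
$$(p-1)\sum_j|z_j|^{p-2}t_j^2\ge(p-1)\|z\|_p^{p-2}\|t\|_p^2\ge\|t\|_p^2/q .$$
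Integrate along the segment, on which the first derivative is absolutely continuous.

(iii) The first claim follows from the optimality condition for $z(u)$ and the convexity of $G-\mu d$. Since $\varphi(u')=\varphi(u)+\max_{z'\in Q}\{\langle u'-u,z'\rangle-\Gamma(u,z')\}$, the second follows from the first and (ii).

(iv) These are the usual consequences of the $\lambda$-strong convexity of each $\psi_i$, combined with (i). ∎

### 2.3 Contributions

Put
$$T_p=\frac n\tau+\Big(\frac n\tau\Big(\frac\omega n\Big)^{1/p-1/2}+\sqrt\omega\Big)K .$$

1. **Complexity.** Every problem (1) can be solved in $\tilde O(T_p)$ rounds (Theorem 7). In [8, 9], a small $\omega$ only limits the loss from parallelization. For $p<2$ we show that it also reduces the total number of block operations.

2. **Optimality.** For each fixed $p>1$, every randomized method needs $\Omega(T_p)$ rounds (Theorem 9).

3. **A better rate for $p=1$.** If $\Psi\equiv0$ and only products are counted, the exponent of $K$ drops to $2/3$ (Theorem 11). The leading term is smaller by the factor $(n/\tau)^{1/3}$ than the one given by [11].

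| Method | Scope | Rounds, up to logarithms |
|---|---|---|
| Smoothed parallel coordinate descent [8] | $1\le p\le2$ | $(n/\tau)\beta K^2$ |
| Smoothing with APPROX [9] | $1\le p\le2$ | $(n/\tau)\sqrt\beta K$ |
| Dual mini-batch Katyusha [2] | $p=2$ | $T_2$ |
| **Theorem 7** | $1\le p\le2$ | $T_p$ |
| **Theorem 9** (lower bound) | $1<p\le2$ | $T_p$ |
| Full products [11] | ball–simplex games | $(n/\tau)(\sqrt\omega K)^{2/3}$ |
| **Theorem 11** | $p=1$, $\Psi\equiv0$ | $n/\tau+(n\sqrt\omega K/\tau)^{2/3}$ |

## 3 Local Bounds on the Cost of Noise

An estimation error $X$ at the dual point $z$ will enter the analysis through
$$\Pi_z(X)=\max_{\|z'\|_p\le1}\{\langle X,z'-z\rangle-D_d(z',z)\}.$$
We need one global and one local bound on this quantity. Throughout, $0^0=1$.

**Lemma 2.** If $\|z\|_p\le1$, then
$$\Pi_z(X)\le\frac q2\|X\|_q^2,\tag{5}$$
$$\Pi_z(X)\le\frac q2\Big(e\sum_j|z_j|^{2-p}X_j^2+q^{q-2}\|X\|_q^q\Big).\tag{6}$$

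*Proof.* Inequality (5) follows from Lemma 1(ii).

For (6), drop the constraint on $z'$ and put $y=\nabla d(z)$. The conjugate of $d$ is $\|\cdot\|_q^q/q$. By Taylor's theorem, the unconstrained maximum is
$$\sum_j\Big(\frac{|y_j+X_j|^q-|y_j|^q}q-z_jX_j\Big)\le\frac{q-1}2\sum_j(|y_j|+|X_j|)^{q-2}X_j^2 .$$
If $|X_j|\le|y_j|/(q-1)$, then $(|y_j|+|X_j|)^{q-2}\le e|y_j|^{q-2}=e|z_j|^{2-p}$. Otherwise $|y_j|+|X_j|\le q|X_j|$. ∎

Now fix vectors $b_i$ supported on $J_i$, and define
$$V_j(\pi)=\sum_i\frac{b_{ij}^2}{\nu_i(\pi)},\qquad S=\frac{\alpha^{1-2/q}}\theta\sum_i\|b_i\|_q^2 .$$
Since $t^\gamma\le1+t$ for $t\ge0$ and $0\le\gamma\le1$, we have
$$\pi(J_i)^\gamma\le\alpha^\gamma\nu_i(\pi)/\theta\qquad(0\le\gamma\le1).\tag{7}$$

**Lemma 3.** If $0\le\pi'\le\pi$ entrywise, then $\sum_j(\pi_j')^{1-2/q}V_j(\pi)\le S$.

*Proof.* By Hölder's inequality, $\sum_{j\in J_i}(\pi'_j)^{1-2/q}b_{ij}^2\le\pi(J_i)^{1-2/q}\|b_i\|_q^2$. Divide by $\nu_i(\pi)$, apply (7), and sum over $i$. ∎

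Since $2-p=p(1-2/q)$, Lemma 3 controls the first term in (6). The reweighting in Algorithm 1 deals with the second.

## 4 Expected Overapproximation for Adaptive Sampling

### 4.1 A single draw

We use two classical inequalities. Let $\kappa\ge1$, let $\chi_l$ be independent random signs, and let $\xi_l$ be independent random variables, independent of the signs. The Khintchine and symmetrization inequalities state that
$$\Big\|\sum_l\chi_lc_l\Big\|_{L_\kappa}\le\sqrt\kappa\,\|c\|,\qquad \Big\|\sum_l(\xi_l-\mathbf E\xi_l)\Big\|_{L_\kappa}\le2\Big\|\sum_l\chi_l\xi_l\Big\|_{L_\kappa}.$$

Consider one execution of Step 1 of Algorithm 1, with fixed weights $\pi\ge\pi^0$. Put $V=V(\pi)$ and $X=\sum_lY_l-\sum_ib_i$. Then
$$\mathbf EX=0,\qquad \mathbf EX_j^2\le V_j,\qquad \mathbf E\hat V=V .$$
For a random vector $U$, define the norm $[U]=(\mathbf E\|U\|_{q/2}^{q/2})^{2/q}$. Let
$$\sigma=\|V\|_{q/2},\qquad \eta=[\hat V-V],\qquad \Theta=\Big(\sum_i\nu_i(\pi^0)^{1-q}\|b_i\|_q^q\Big)^{2/q}.$$

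**Lemma 4.** We have $\eta^2\le2q\Theta(\sigma+\eta)$ and $(\mathbf E\|X\|_q^q)^{2/q}\le8q(\sigma+q\Theta)$.

*Proof.* Put $W_j=\max_lY_{lj}^2$. Then $[W]^{q/2}\le\mathbf E\sum_l\|Y_l\|_q^q\le\Theta^{q/2}$, and $\sum_lY_{lj}^4\le W_j\hat V_j$. Apply symmetrization and Khintchine with $\kappa=q/2$ in each row, followed by Cauchy–Schwarz:
$$\eta\le\sqrt{2q}\,\big[(W\hat V)^{1/2}\big]\le\sqrt{2q[W][\hat V]}\le\sqrt{2q\Theta(\sigma+\eta)} .$$
This is the first claim. It gives $\eta\le q\Theta+(\sigma+\eta)/2$, and hence $[\hat V]\le2(\sigma+q\Theta)$. The same two inequalities with $\kappa=q$ give $(\mathbf E\|X\|_q^q)^{2/q}\le4q[\hat V]$. ∎

### 4.2 The reweighted estimator

The next theorem takes the place of the ESO of [8]. The factor $\alpha^{1-2/q}\le1$ in $S$ plays the role of $\beta\ge1$.

**Theorem 5 (Adaptive overapproximation).** Let $\|z\|_p\le1$. Suppose that $\pi^0_j\ge|z_j|^p$ for all $j$, and that
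$$\|b_i\|_q\le\frac{\alpha^{1/q}}{12q^3}\,\nu_i(\pi^0)\quad\text{for all }i.\tag{8}$$
Then $X=\mathrm{Estimate}(b,\pi^0)-\sum_ib_i$ satisfies $\mathbf EX=0$ and $\mathbf E\,\Pi_z(X)\le74q^5S$.

*Proof.* The final draw is unbiased given $\pi^\ell$, so $\mathbf EX=0$. Put
$$\sigma_t=\|V(\pi^t)\|_{q/2},\qquad \sigma_*=\max\{4S,16q^3\Theta\}.$$
The sequence $\sigma_t$ is nonincreasing, and $\sigma_0\le\theta^{-1}\sum_i\|b_i\|_q^2=\alpha^{-(1-2/q)}S$.

*Reweighting reduces a large variance.* Let $t<\ell$, and write $V=V(\pi^t)$ and $V^+=V(\pi^{t+1})\le V$. Lemma 3, with $\pi=\pi^{t+1}$ and $\pi'=\pi^{t+1}-\pi^t$, gives
$$\|\min(V^+,\hat V)\|_{q/2}^{q/2}\le\sum_j\hat V_j^{q/2-1}V_j^+\le\|\hat V\|_{q/2}^{q/2-1}S .$$
Also $V^+\le\min(V^+,\hat V)+|V-\hat V|$ entrywise. By the weighted AM–GM inequality,
$$\sigma_{t+1}\le\Big(1-\frac2q\Big)\|\hat V\|_{q/2}+\frac{2S}q+\|V-\hat V\|_{q/2}\le\Big(1-\frac2q\Big)\sigma_t+\frac{2S}q+2\|V-\hat V\|_{q/2}.$$

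Condition on $\pi^t$ and suppose that $\sigma_t>\sigma_*$. Lemma 4 gives $\eta^2\le\sigma_t(\sigma_t+\eta)/(8q^2)$. This forces $\eta\le\sigma_t$, and then $\eta\le\sigma_t/(2q)$. Since $S\le\sigma_t/4$,
$$\mathbf E[\sigma_{t+1}\mid\pi^t]\le\Big(1-\frac1{2q}\Big)\sigma_t .$$
By monotonicity of $\sigma_t$ and the choice of $\ell$,
$$\mathbf E\big(\sigma_\ell\mathbf 1_{\{\sigma_\ell>\sigma_*\}}\big)\le e^{-\ell/(2q)}\sigma_0\le S.\tag{9}$$

*The final draw.* Condition on $\pi^\ell$. By (5) and Lemma 4, $\mathbf E\,\Pi_z(X)\le4q^2(\sigma_\ell+q\Theta)$. There are three cases.

(a) If $\sigma_\ell>\sigma_*$, this bound is at most $8q^2\sigma_\ell$.

(b) If $\sigma_\ell\le\sigma_*=4S$, it is at most $20q^2S$.

(c) If $\sigma_\ell\le\sigma_*=16q^3\Theta$, we use (6) instead. Lemma 4 gives $\mathbf E\|X\|_q^q\le(12q^2)^q\Theta^{q/2}$. By (8) and $\nu_i\ge\theta$,
$$\Theta^{q/2}=\sum_i\Big(\frac{\|b_i\|_q}{\nu_i(\pi^0)}\Big)^{q-2}\frac{\|b_i\|_q^2}{\nu_i(\pi^0)}\le(12q^3)^{2-q}S .$$
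Thus $q^{q-2}\mathbf E\|X\|_q^q\le144q^4S$. Lemma 3 gives $\sum_j|z_j|^{2-p}\mathbf EX_j^2\le S$. Hence $\mathbf E\,\Pi_z(X)\le73q^5S$.

Averaging over $\pi^\ell$ and using (9), we obtain $\mathbf E\,\Pi_z(X)\le8q^2S+73q^5S\le74q^5S$. ∎

## 5 Iteration Complexity

We treat the regularized problem first and then deduce the result for (1).

**Theorem 6 (Complexity: regularized problem).** Algorithm 2 satisfies
$$\mathbf E\,\mathcal F(x_k)-\min\mathcal F\le\frac{22\omega}\lambda\Big(1+\frac{q\omega}{\lambda\mu}\Big)\Big(1+\frac a2\Big)^{-k}.$$

*Proof.* Let $z^*$ minimize $P$ over $Q$, and put $u^*=Ax(z^*)$. Optimality gives $z^*=z(u^*)$. Define $\Delta(z)=P(z)-P(z^*)$ and $\mathcal E(u)=\Gamma(u,z^*)$. Direct substitution shows that
$$\Delta(z)=D_h(z,z^*)+\Gamma(u^*,z).\tag{10}$$

*One iteration.* Write $z^+=z(u^+)$, $\delta=x(\zeta)-x(s)$ and $\xi=\hat u-Ax(\zeta)$. We have $\mathcal E(u^+)=\langle u^+,z^+-z^*\rangle+G(z^*)-G(z^+)$. Step 3 therefore gives
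$$(1+a)\mathcal E(u^+)=\mathcal E(u)-\Gamma(u,z^+)+a\big(\langle\hat u,z^+-z^*\rangle+G(z^*)-G(z^+)\big).\tag{11}$$

Let $l$ be the linearization of $h$ at $\zeta$. Lemma 1(iv) gives
$$h(y^+)\le l(y^+)+\tfrac{\omega a^2}{2\lambda}\|z^+-z\|_p^2,\qquad l(s)\le h(s)-\tfrac\lambda2\|\delta\|^2 .$$
Convexity gives $l(y)\le h(y)$ and $l(z^+)\le h(z^*)-\langle Ax(\zeta),z^+-z^*\rangle$. Now use $y^+=(1-\theta)y+(\theta-a)s+az^+$ and the convexity of $G$, and add (11). The result is
$$\Delta(y^+)+(1+a)\mathcal E(u^+)\le(1-\theta)\Delta(y)+(\theta-a)\Delta(s)+\mathcal E(u)+\mathcal R,\tag{12}$$
where
$$\mathcal R=a\langle\xi,z^+-z^*\rangle+\tfrac{\omega a^2}{2\lambda}\|z^+-z\|_p^2-\Gamma(u,z^+)-\tfrac{(\theta-a)\lambda}2\|\delta\|^2 .$$
By (4) and Lemma 1(ii), the second term is at most $\frac\mu2D_d(z^+,z)$. By Lemma 1(iii) and $a\le\theta/2$,
$$\mathcal R\le a\langle\xi,z-z^*\rangle+\tfrac\mu2\Pi_z(2a\xi/\mu)-\tfrac{\theta\lambda}4\|\delta\|^2 .$$

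*The noise term.* The weights in Algorithm 1 do not change when $b$ is rescaled. So $2a\xi/\mu$ is its error on the vectors $b_i'=(2a/\mu)A_i\delta^{(i)}$. By Lemma 1(iv), (2), the definition of $\pi^0$ and (7),
$$\|\delta^{(i)}\|\le\frac1\lambda\Big(\sum_{j\in J_i}|\zeta_j-s_j|^p\Big)^{1/p}\le\frac{2a}{\theta\lambda}\pi^0(J_i)^{1/p}\le\frac{2a\alpha^{1/p}}{\theta^2\lambda}\nu_i(\pi^0).$$
By (4),
$$\frac{\|b_i'\|_q}{\nu_i(\pi^0)}\le\frac{4a^2\alpha^{1/p}}{\theta^2\lambda\mu}\le\frac{4\alpha^{1/q}}{625q^5},$$
so (8) holds. Condition on the past, and note that $1-2/q=2/p-1$. Theorem 5 and (4) give $\mathbf E\xi=0$ and
$$\frac\mu2\,\mathbf E\,\Pi_z(2a\xi/\mu)\le\frac{148q^5\alpha^{2/p-1}a^2}{\theta\mu}\|\delta\|^2\le\frac{148}{625}\theta\lambda\|\delta\|^2 .$$
As $148/625<1/4$, we conclude that $\mathbf E\mathcal R\le0$.

*Contraction.* Put $c=1-a/(2\theta)\ge3/4$ and
$$\Phi=(1-\theta)\Delta(y)+c\Delta(s)+\mathcal E(u).$$
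Averaged over Step 4, the next value of $\Phi$ is $(1-a/2)\Delta(y^+)+c(1-\theta)\Delta(s)+\mathcal E(u^+)$. Moreover,
$$\theta-a+(1+a/2)c(1-\theta)\le\theta-a+c-c\theta+a/2=c .$$
Hence (12) gives $(1+a/2)\mathbf E\Phi^+\le\Phi$.

*The initial value.* Let $u_0=Ax(0)$ and $z'=z(u_0)$. Lemma 1(i) and (iv) give $\|u_0-u^*\|_q\le\omega/\lambda$ and $D_h(z',z^*)\le2\omega/\lambda$. Also
$$\mathcal E(u_0)+\Gamma(u^*,z')=\langle u_0-u^*,z'-z^*\rangle\le2\omega/\lambda .$$
By (10), the initial value of $\Phi$ is at most $8\omega/\lambda$.

*The primal error.* Put $\bar u=Ax(s)$. By weak duality,
$$\mathcal F(x(s))-\min\mathcal F\le\Gamma(\bar u,s)=D_\varphi(\bar u,u^*)+\Gamma(u^*,s)+\langle\bar u-u^*,z^*-s\rangle .$$
By Young's inequality and Lemma 1(ii)–(iii), this is at most $\frac q\mu\|\bar u-u^*\|_q^2+2\Gamma(u^*,s)$. Lemma 1(i) and (iv) give $\|\bar u-u^*\|_q^2\le\frac{2\omega}\lambda D_h(s,z^*)$. By (10), the primal error is at most $2(1+\frac{q\omega}{\lambda\mu})\Delta(s)$. Finally, $\Delta(s)\le\frac43\Phi$. ∎

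We can now prove the main result.

**Theorem 7 (Complexity: nonsmooth composite problem).** Let $1\le p\le2$, $1\le\tau\le n$ and $0<\rho<1$. With probability at least $1-\rho$, Algorithm 2 finds a point $x$ with $F(x)-F^*\le\epsilon$ within
$$O\Big(T_p\cdot\bar q^{\,9/2}\log^2\frac{2n}\omega\cdot\log\frac{\bar q\,\omega(1+K)}\rho\Big)$$
rounds, where the implied constant is absolute. If $\Psi$ is $\sigma_\Psi$-strongly convex with respect to $\|\cdot\|_{w^*}$, the same bound holds with $K$ replaced by $r/\sqrt{\sigma_\Psi\epsilon}$.

*Proof.* After normalization, take
$$G=g+\mu d,\qquad\psi=\Psi+\tfrac\lambda2\|\cdot-x_0\|^2,\qquad\mu=\frac\epsilon3,\qquad\lambda=\frac{2\epsilon}{3R^2}.$$
Since $0\le d\le1$ on $Q$, we have $F(x)-F^*\le\mathcal F(x)-\min\mathcal F+2\epsilon/3$. Put
$$H=1+\frac{66\omega}{\lambda\epsilon}\Big(1+\frac{q\omega}{\lambda\mu}\Big),\qquad k=\Big\lceil\frac3a\ln\frac{2H}\rho\Big\rceil .$$
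Since $\ln(1+a/2)\ge a/3$, Theorem 6 and Markov's inequality show that $F(x_k)-F^*>\epsilon$ has probability at most $\rho/2$.

A call of Algorithm 1 takes $(\ell+1)(\ell+6)$ rounds. A recomputation in Step 4 takes at most $4/\theta$ rounds, and the initialization takes $O(1/\theta)$. By the Chernoff bound, more than $2k\theta$ recomputations occur with probability at most $e^{-k\theta/3}\le\rho/2$. Otherwise the total is $O(k(\ell+1)^2)$. It remains to note that $1/a=O(q^{5/2}T_p)$ and that $H$ is polynomial in $q,\omega,K$.

In the strongly convex case, take $\psi=\Psi$ instead. After normalization, its convexity parameter is at least a constant multiple of $\sigma_\Psi/r^2$. ∎

We add three comments.

1. For bounded $\omega$, the leading term improves from $nK/\tau$ to $n^{3/2-1/p}K/\tau$. For $p=1$ and $\omega=\tau=\sqrt n$, the bound improves from $\sqrt nK$ to $\sqrt n+n^{1/4}K$. The speedup in $\tau$ is linear at least up to $\tau=\sqrt n\,(n/\omega)^{1/q}$.

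2. Theorem 6 also covers log-sum-exp objectives, such as the AdaBoost problem in [8]. Indeed, $\sum_jz_j\ln z_j-d(z)$ is convex on the simplex, because $1/z_j\ge(p-1)z_j^{p-2}$. For smoothing parameter $\mu$, the quantity $K$ in $T_p$ becomes $R/\sqrt{\mu\epsilon}$.

3. Apart from work on the sampled blocks, an iteration evaluates one smoothed maximizer $z(u)$ and uses $O(m)$ operations per batch of draws. The cheapest variants in [8] avoid this $O(m)$ cost, and they allow any prox function. Our sampling may also favor long columns. The improvement in rounds is therefore not an improvement in arithmetic on every instance.

## 6 Lower Bound

The hard instances are regression problems $\min_x\|Ax-b\|_q$, where $q<\infty$ is again the conjugate of the given $p$. Thus $Q$ is the unit $\ell_p$ ball, $r=1$ and $\Psi\equiv0$. The block sizes and $m$ may be large.

We begin with a Euclidean lemma in the spirit of [5].

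**Lemma 8.** Fix integers $s,k\ge1$ and reals $\varrho,\gamma>0$. There is a random symmetric matrix $M$ with $\|M\|\le1$, and a random vector $c$ such that $Mx=c$ has a solution of norm $\varrho$, with the following property. Suppose a method is given $c$, makes at most $k$ products with $M$, and outputs $x$. Then, with probability at least $1-\gamma$, either it used $M$ in more than $2s-2$ rounds or $\|Mx-c\|\ge\varrho/(4s)$.

*Proof.* Let $\Lambda$ be half the adjacency matrix of the path on $2s$ vertices, and put $\kappa=\varrho/(2\sqrt s)$. The system $\Lambda y=\kappa e_1$ has the solution $y_{2l}=2\kappa(-1)^{l-1}$, $y_{2l-1}=0$, whose norm is $\varrho$. For any $y$, the alternating sum of the odd entries of $\Lambda y$ is $\pm y_{2s}/2$. Hence
$$y_{2s}=0\quad\Longrightarrow\quad\|\Lambda y-\kappa e_1\|\ge\kappa/\sqrt s=\varrho/(2s).\tag{13}$$

Let $O$ be a uniformly random orthogonal map of $\mathbb R^{2s}\otimes\mathbb R^L$, with $L$ large. Put
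$$M=O(\Lambda\otimes I)O^T,\qquad c=\kappa\,O(e_1\otimes e_1).$$
Fix the random bits of the method. We reveal $O$ on a growing subspace $W$, starting from $W=\operatorname{span}(e_1\otimes e_1)$. Given what has been revealed, $O$ is a uniformly random isometry from $W^\perp$ to $(OW)^\perp$.

Each round is answered in two phases. First, for each query $x$ in turn, reveal $O^Tx$ and add it to $W$. Its component in $W^\perp$, if nonzero, has a uniformly random direction. We generate this direction by projecting the next unused vector from a list of $k+1$ independent standard Gaussian vectors. Second, reveal $O$ on the vectors $(\Lambda\otimes I)O^Tx$ and add them to $W$. Treat the output as one more query, with the first phase only.

Each Gaussian vector has $2s$ slices in $\mathbb R^L$. Let $U$ be the span of all these slices. The space $\mathbb R^{2s}\otimes U$ is invariant under $\Lambda\otimes I$. By induction, after $t\le2s-2$ rounds,
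$$W\subset\operatorname{span}(e_1,\dots,e_{t+1})\otimes e_1+\mathbb R^{2s}\otimes U .$$
An output produced after at most $2s-2$ rounds therefore satisfies $O^Tx\in y\otimes e_1+\mathbb R^{2s}\otimes U$ for some $y$ with $y_{2s}=0$. Projecting the residual onto $\mathbb R^{2s}\otimes U^\perp$ gives
$$\|Mx-c\|\ge\|\Lambda y-\kappa e_1\|\operatorname{dist}(e_1,U).$$
The subspace $U$ is uniformly random, of dimension at most $2s(k+1)$. For large $L$, we have $\operatorname{dist}(e_1,U)\ge1/2$ with probability at least $1-\gamma$. Now apply (13). ∎

**Theorem 9 (Lower bound).** Let $1<p\le2$, $1\le\omega,\tau\le n$ and $K=R/\epsilon>2$. Consider the problems $\min_x\|Ax-b\|_q$ with $n$ blocks, degree $\omega$, all $w_i^*=1$ and $\|x_0-x^*\|\le R$. Suppose that a randomized method solves each of them to accuracy $\epsilon$ in $k$ rounds with probability at least $2/3$. Then
$$k\ge\frac{T_p}{67\sqrt q}.$$

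*Proof.* We use one family of instances for each term of $T_p$.

*First term.* Take scalar blocks and $x_0=b=(R/2)(1,\dots,1)$. Let $A$ be uniform among the $n+1$ diagonal sign matrices with at most one negative entry. The signs of an $\epsilon$-solution identify $A$. A deterministic method with $k\tau$ products succeeds on at most $k\tau+1$ of these matrices. So $k\tau+1\ge\frac23(n+1)$, which gives $k\ge n/(3\tau)$.

For the other two terms, take $x_0=0$. For $y\in\mathbb R^L$, let $Ey$ be the vector with entries $2^{-L/q}q^{-1/2}\langle\chi,y\rangle$, indexed by $\chi\in\{\pm1\}^L$. By the Khintchine and Jensen inequalities,
$$q^{-1/2}\|y\|\le\|Ey\|_q\le\|y\| .$$
In both constructions we give each block one extra variable and one extra row. That row has a single entry $1$, on the extra variable, and right-hand side $0$. This makes $w_i^*=1$, keeps the optimal value equal to $0$, and can only increase the residual.

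*Second term.* Put $s=\lceil k\tau/n\rceil+1\le7k\tau/n$. Take independent pairs $(M_i,c_i)$ from Lemma 8, with $\varrho=R/\sqrt n$, a budget of $k\tau$ products and $\gamma=1/(2n)$. Split the blocks into $\lceil n/\omega\rceil\le2/\alpha$ groups of size at most $\omega$. The rows of $Ax-b$ belonging to a group are obtained by applying $E$ to the concatenation of its residuals $M_ix^{(i)}-c_i$.

This instance has degree $\omega$ and a solution of norm $R$. A product with $A_i$ or $A_i^T$ can be simulated by one product with $M_i$. At least $n/2$ blocks are used in at most $2k\tau/n\le2s-2$ rounds. By a union bound, with probability at least $1/2$,
$$\|Ax-b\|_q\ge q^{-1/2}\Big(\frac\alpha2\Big)^{1/2-1/q}\Big(\sum_i\|M_ix^{(i)}-c_i\|^2\Big)^{1/2}\ge\frac{\alpha^{1/p-1/2}R}{8\sqrt q\,s}.$$
The method succeeds with probability at least $2/3$, so the right-hand side is at most $\epsilon$. Hence $k\ge\frac n\tau\alpha^{1/p-1/2}K/(56\sqrt q)$.

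*Third term.* Take one pair $(M,c)$ with $s=k+1\le2k$, $\varrho=\sqrt\omega R$, a budget of $k\tau$ products and $\gamma=1/2$. Let
$$Ax-b=E\big(M(x^{(1)}+\dots+x^{(\omega)})-c\big).$$
Splitting the solution of $Mx=c$ equally among the $\omega$ blocks gives a solution of norm $R$. Since $k\le2s-2$, Lemma 8 gives $\epsilon\ge\sqrt\omega R/(4\sqrt q\,s)$. Hence $k\ge\sqrt\omega K/(8\sqrt q)$.

Adding the three bounds gives $T_p\le(3+56+8)\sqrt q\,k$. ∎

For fixed $p>1$, the bound in Theorem 7 is independent of $m$ and of the block sizes. Theorems 7 and 9 therefore match up to logarithms of $n$ and $K$.

## 7 L-infinity Regression and Maxima of Affine Functions

Theorem 9 becomes void as $p\to1$, and a faster rate is indeed possible for $p=1$. In this section $p=1$ and $\Psi\equiv0$.

The method reoptimizes over all directions seen so far, as in totally corrective boosting [18]. Its acceleration comes from the orthogonality of gradients, as in [13]. The idea of charging products to the row norms, with movement on the simplex controlled at dyadic scales, is from [11].

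### 7.1 A subspace method

Normalize as in (2), keeping $p=1$, and shift $x_0$ to $0$. Replace $A$ by $[A;-A]$, and $Q$ by the set of pairs $(z_+,z_-)$ in the simplex of $\mathbb R^{2m}$ with $z_+-z_-\in Q$. After $O(n/\tau)$ rounds, the problem has the form
$$F(x)=\max_{z\in Q}\{\langle Ax,z\rangle-g(z)\}+\langle c,x\rangle .$$
Here $c$ is known, $Q$ lies in the simplex, and every row of $A$ has Euclidean norm at most $\sqrt\omega$. Merge the blocks into $n'=\lceil n/\tau\rceil$ larger blocks, so that a product with one of them takes one round.

The method runs in stages. The accuracy $\eta$ starts at $\sqrt\omega R$ and is halved after each stage. The last stage is the first one with $2\eta\le\epsilon$. With $L=\ln(2m)$, $\mu=\eta/L$ and $\lambda=\eta/R^2$, put
$$F_\eta(x)=\max_{z\in Q}\Big\{\langle Ax,z\rangle-g(z)-\mu\Big(L+\sum_jz_j\ln z_j\Big)\Big\}+\langle c,x\rangle+\frac\lambda2\|x\|^2 .$$
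Then
$$F_\eta\ge F-\eta,\qquad F_\eta(x^*)\le F^*+\eta/2,\qquad F_{\eta/2}\le F_\eta+\eta/2.\tag{14}$$

We maintain a subspace $W=W_1\times\dots\times W_{n'}$ on which $A$ is known. Initially $W_i=\operatorname{span}(c^{(i)})$, and $W$ is kept from one stage to the next. At step $t$ of a stage, let $x_t$ minimize $F_\eta$ over $W$, and let $z_t$ be the corresponding maximizer. Neither requires a product. The gradient $\gamma_t=\nabla F_\eta(x_t)$ is the projection of $A^Tz_t$ onto $W^\perp$.

The step selects a block $i_t$, computes $\gamma_t^{(i_t)}$ and its image under $A_{i_t}$, and adds $\gamma_t^{(i_t)}$ to $W_{i_t}$. Let $u_t$ be the unit vector in this new direction, or $0$ if $\gamma_t^{(i_t)}=0$. The vectors $u_t$ are pairwise orthogonal.

A stage *succeeds* if it ends with $\min_WF_\eta\le F^*+\eta$. By (14), the next stage then starts with $\min_WF_\eta\le F^*+3\eta$, for its own value of $\eta$. So does the first stage: the subgradients of $F$ lie within $\sqrt\omega$ of $c$ and include $0$, so $F(0)\le F^*+2\sqrt\omega R$. Hence, if all earlier stages succeeded, $F_\eta(x_t)$ decreases by at most $4\eta$ during the current stage.

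**Lemma 10.** Suppose a stage has at most $N$ steps and total decrease at most $4\eta$. Then, for any choice of blocks and any set $I$ of steps,
$$\sum_{t\in I}\|\gamma_t^{(i_t)}\|\le4\sqrt{\omega L}\,\big(1+2\sqrt L\log_2(2N)\big)+\frac{\eta\sqrt{8|I|}}R .$$

*Proof.* Let $y_t=\sqrt{z_t}$, entrywise. For $s<t$, we have $\gamma_t\perp x_s-x_t$. The argument of Lemma 1(iii), applied to the entropy, gives
$$F_\eta(x_s)-F_\eta(x_t)\ge\mu\,\mathrm{KL}(z_t\|z_s)+\tfrac\lambda2\|x_s-x_t\|^2\ge\mu\|y_t-y_s\|^2+\tfrac\lambda2\|x_s-x_t\|^2 .$$
Along any increasing sequence of times, the squared increments of $y$ therefore sum to at most $4L$, and those of $x$ to at most $8R^2$.

Let $\bar y_j=\max_ty_{tj}$. Each interval $[0,t]$ splits into dyadic intervals, at most one of each length. For a fixed length, bound the increment of $y_{\cdot j}$ over one interval by the root of the sum of squared increments over all intervals of that length. The vector of these bounds has norm at most $2\sqrt L$. Hence $\|\bar y\|\le1+2\sqrt L\log_2(2N)$. This is the Rademacher–Menshov argument.

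Since $\gamma_{t+1}\perp u_t$,
$$\|\gamma_t^{(i_t)}\|=\langle Au_t,z_t-z_{t+1}\rangle+\lambda\langle u_t,x_t-x_{t+1}\rangle .$$
Over $t\in I$, the second terms sum to at most $\lambda R\sqrt{8|I|}$. For the first terms, Bessel's inequality gives $\sum_t(Au_t)_j^2\le\omega$. Also $|z_{tj}-z_{t+1,j}|\le2\bar y_j|y_{tj}-y_{t+1,j}|$. Cauchy–Schwarz, first in $t$ and then in $j$, bounds their sum by $2\sqrt\omega\,\|\bar y\|\cdot2\sqrt L$. ∎

### 7.2 Block selection and complexity

**Theorem 11 (Complexity: $p=1$).** If $p=1$ and $\Psi\equiv0$, an $\epsilon$-solution of (1) can be found with probability at least $1-\rho$ in
$$\tilde O\Big(\frac n\tau+\Big(\frac{n\sqrt\omega K}\tau\Big)^{2/3}\Big)$$
rounds.

*Proof.* We may assume $\epsilon<2\sqrt\omega R$, since otherwise $x_0$ is a solution. Consider a stage whose predecessors succeeded, and put
$$M=\big\lceil n'+(n'\sqrt\omega R/\eta)^{2/3}\big\rceil,\qquad\vartheta=\frac{\eta\sqrt M}{4n'R}.$$

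*Selection rule.* At the start of the stage, give each block a standard Gaussian matrix $Z_i$ with $\kappa$ columns, and compute $A_iZ_i$. If $P_i$ is the projector onto $W_i$, then
$$Z_i^T\gamma_t^{(i)}=\big(A_i(I-P_i)Z_i\big)^Tz_t,$$
which is available without further products. Test the blocks in order for $\|Z_i^T\gamma_t^{(i)}\|>\sqrt\kappa\,\vartheta/2$. At the first positive test, select that block and replace its $Z_i$ by a fresh matrix. Call such a step *forced*. If no test is positive, select a uniformly random block and call the step *free*. The stage ends after $JM$ free steps or $N$ steps in total, whichever comes first. The parameters $J,N,\kappa$ are chosen below.

*Accuracy of the tests.* Call a test *wrong* if it is positive while $\|\gamma_t^{(i)}\|<\vartheta/4$, or negative while $\|\gamma_t^{(i)}\|>\vartheta$. For a vector independent of $Z_i$, the $\chi^2$ tail bounds show that this has probability $e^{-\Omega(\kappa)}$.

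Fix one of the Gaussian matrices, and consider the modified run in which all its tests are declared negative. The vectors tested in that run are independent of this matrix. The real run presents the same vectors to it up to and including its first positive test, after which it is discarded. A union bound shows that some test is wrong with probability at most $(n'+N)Ne^{-\Omega(\kappa)}$.

*Forced steps.* If no test is wrong, Lemma 10 shows that the number $N_f$ of forced steps satisfies
$$\tfrac14\vartheta N_f\le O(\sqrt\omega L\log 2N)+\eta\sqrt{8N_f}/R .$$
Therefore
$$N_f=O\Big(\frac{n'\sqrt\omega R}{\eta\sqrt M}L\log 2N+\frac{n'^2}M\Big)=O(ML\log 2N).$$
We can thus choose $N=\tilde O(JM)$ so that, if no test is wrong, all $JM$ free steps are performed.

*Free steps.* Call a free step *live* if $\|\gamma_t^{(i)}\|\le\vartheta$ for all $i$ and $F_\eta(x_t)>F^*+\eta$. This is determined before $i_t$ is drawn. At a live step, convexity and (14) give
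$$-\langle\gamma_t,x^*\rangle=\langle\gamma_t,x_t-x^*\rangle\ge\eta/2 .$$
Consider a batch of $M$ consecutive free steps, and condition on its past. Since $i_t$ is uniform and the $u_t$ are orthogonal,
$$\frac\eta2\,\mathbf E(\text{number of live steps})\le n'\,\mathbf E\Big\langle\sum_{t\text{ live}}\|\gamma_t^{(i_t)}\|u_t,\,-x^*\Big\rangle\le n'R\vartheta\sqrt M=\frac{\eta M}4 .$$
So the batch contains $M$ live steps with probability at most $1/2$, and all $J$ batches do so with probability at most $2^{-J}$. If this does not happen and no test is wrong, some iterate satisfies $F_\eta(x_t)\le F^*+\eta$. The values $F_\eta(x_t)$ are nonincreasing, so the stage succeeds.

There are $O(\log(2+\sqrt\omega K))$ stages. Logarithmic values of $J$ and $\kappa$ make the total failure probability at most $\rho$. A stage takes $n'\kappa+N(2+\kappa)=\tilde O(M)$ rounds, and $\eta>\epsilon/4$ in every stage. If the last stage succeeds, (14) gives $F(x_t)\le F^*+2\eta\le F^*+\epsilon$. ∎

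Like the result of [11], Theorem 11 counts only products. Each step solves a convex problem over $W$, and the bound is informative only when the blocks are too large to read in full. Theorem 7 has neither restriction. We have not proved a matching lower bound for $p=1$.
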